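# On the Weight of Threshold Gates at Higher Degrees and the Limits of the Method of Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how weakly the output of a threshold gate can be correlated with its inputs, taken singly or in groups. Roychowdhury, Orlitsky, Siu and Kailath expressed every $n$-variable boolean function as a threshold function of $O(n)$ functions that are almost uncorrelated with it. We find how many input functions are really needed. For groups of inputs, the answer rests on a new tradeoff between the degree and the integer weight of polynomials that sign-represent a halfspace.

For an absolute constant $c>0$, we prove that: (1) if $k\le cS$, some halfspace in $S$ variables needs weight $(S/k)^{\Omega(S)}$ at degree $k$, and if $k=S^{o(1)}$, weight $S^{(1/2-o(1))S}$; (2) if $k\le cS$, weight $(S/k)^{O(S)}$ suffices for every halfspace; (3) $(2+o(1))n/\log_2 n$ input functions are necessary and sufficient when all but one must be orthogonal to the output and the last must have the least possible nonzero correlation; and (4) if $k\le cn$ and the output is balanced, $\Theta(n/\log(n/k))$ input functions are necessary and sufficient to keep every boolean function of $k$ of them at correlation at most $2^{-n/2}$ with the output.

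## 1 Introduction

A threshold gate receives $S$ signals, each $+1$ or $-1$, and returns the sign of a weighted sum of them. Inside a circuit, the signals are boolean functions of the $n$ circuit variables. The *method of correlations* bounds $S$ from below by showing that the desired output is poorly correlated with every available input function. It works when the weights are small [6] or the input functions are orthogonal [3, 12].

Roychowdhury, Orlitsky, Siu and Kailath [12] showed that it can fail otherwise. They expressed an arbitrary function $f$ as a threshold function of $2n$ functions, each having correlation at most $2^{1-n}$ with $f$. For even $n$, they also used $3n$ functions of which all but one are orthogonal to $f$. These constructions raise two questions. Can fewer inputs be used? And can the method be repaired by examining the inputs $k$ at a time?

By linear programming duality, the second question concerns the weight that a halfspace needs when it is represented by a polynomial of degree $k$. At degree one, the worst case is $S^{\Theta(S)}$ [10, 7, 1]. At higher degrees, the best lower bound we know of is Sherstov's $2^{\Omega(S)}$, which holds up to degree $\Omega(S)$ [14, 15]. This leaves a factor of $\log S$ in the exponent undetermined, even at degree two.

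We determine that factor: it is $\log(S/k)$ for all $k\le cS$. Our results are: (1) a halfspace that needs large weight at degree $k$, obtained by a probabilistic argument; (2) a polynomial for every halfspace whose weight matches this up to a constant factor in the exponent; (3) an asymptotically optimal form of the constructions of [12]; and (4) an extension of those constructions to groups of $k\le cn$ inputs, with a number of inputs that is optimal up to a constant factor for balanced functions.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2 Definitions and Background

Logarithms are to base 2. Boolean functions take the values $\pm1$, and their expectations are over a uniformly chosen argument. The function $f$ is a *threshold function* of $f_1,\dots,f_S$ if $f=\operatorname{sgn}\sum_i w_if_i$ for real weights such that the sum never vanishes. It is *balanced* if $\mathbf Ef=0$.

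**Definition 1** The *correlation* of $f$ and $g$ is $C_{fg}=\mathbf E[fg]$. The *$k$-th order correlation* of $f$ with $f_1,\dots,f_S$ is
$$\hat C_k=\max_g\,\bigl|\mathbf E[fg]-\mathbf Ef\,\mathbf Eg\bigr|,$$
where $g$ ranges over all boolean functions of at most $k$ of the $f_i$.

For balanced $f$, this is just $\max_g|C_{fg}|$. A correlation of $n$-variable functions is a multiple of $2^{1-n}$.

A *halfspace* is a function $h(y)=\operatorname{sgn}(w_0+\sum_{i=1}^Sw_iy_i)$ on $\{-1,1\}^S$, where the affine form never vanishes on the cube.

**Definition 2** Let $h$ be a halfspace and $k\ge1$. The *weight* $W_k(h)$ is the least sum of absolute values of the coefficients of an integer polynomial of degree at most $k$ whose sign is $h$. The *advantage* $\gamma_k(h)$ is the largest $\gamma$ for which some real polynomial $p$ of degree at most $k$ satisfies $\gamma\le h(y)p(y)\le1$ on the cube.

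The two measures nearly determine each other:
$$1/\gamma_k(h)\le W_k(h)\le 4^S/\gamma_k(h).\tag{1}$$
For the first inequality, divide an integer polynomial by its weight. For the second, take $p$ multilinear. By Parseval's identity, the absolute values of its coefficients sum to at most $2^{S/2}$. Multiply $p$ by $2^S/\gamma$ and round the coefficients.

We use the following classical bound [10].

**Fact** *If $w\in\mathbb R^d$ has $w\cdot y\ne0$ for all $y\in\{-1,1\}^d$, then some integer vector $w'$ with $\|w'\|_1\le d^{1+d/2}$ gives the same signs.*

Indeed, a vertex of the polyhedron $\{w':\operatorname{sgn}(w\cdot y)\,w'\cdot y\ge1\text{ for all }y\}$ solves a nonsingular $d\times d$ system with entries $\pm1$. Cramer's rule and Hadamard's inequality give the bound.

## 3 Summary of Results

Our first theorem says that raising the degree does little to reduce the largest weights.

**Persistence Theorem** *Let $1\le k\le S/2$ and $\rho=S/k$. There is a halfspace $h$ in $S$ variables with*
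$$\gamma_k(h)\le\left(\frac{2^{10}\log^2\rho}{\sqrt\rho}\right)^{S}.$$

The second shows that the ratio $S/k$ is the right parameter.

**Smoothing Theorem** *Let $1\le k\le S$. Every halfspace $h$ in $S$ variables has*
$$\gamma_k(h)\ge\frac13\left(\frac{k}{48(S+1)}\right)^{S+1}.$$

Together with (1) and the Fact, these give the tradeoff.

**Corollary 1** *There is a constant $c>0$ such that, for $1\le k\le cS$,*
$$\max_h\log W_k(h)=\Theta\bigl(S\log(S/k)\bigr),$$
*where $h$ ranges over halfspaces in $S$ variables. If $k=S^{o(1)}$, the maximum is $(\tfrac12+o(1))S\log S$. The same estimates hold for $\max_h\log(1/\gamma_k(h))$.*

The lower bound for $k=1$ is due to Håstad [7] when $S$ is a power of two, and to Alon and Vu [1] in general. Corollary 1 shows that this bound, with its leading constant, survives at every subpolynomial degree. Beigel [2] proved a lower bound of $2^{\Omega(S/k^2)}$ for a decision list, and further tradeoffs for decision lists appear in [8, 13]. Podolskii's bound $S^{\Omega(S^k)}$ for fixed $k$ [11] concerns general degree-$k$ threshold functions rather than halfspaces.

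The Persistence Theorem improves Sherstov's exponent $\Omega(S)$ [14, 15] by an unbounded factor whenever $k=o(S)$. The Smoothing Theorem shows that his exponent has the optimal order when $k=\Theta(S)$. His halfspace in [15] is explicit, whereas ours involves random choices.

We next turn to correlations, starting with single inputs.

**Construction 1** *If $\frac12S\log S-5S\ge n\ge1$, then every $n$-variable boolean function $f$ is a threshold function of $S$ boolean functions $f_1,\dots,f_S$ such that (1) $C_{ff_i}=0$ for $i<S$, and (2) $C_{ff_S}=2^{1-n}$.*

**Corollary 2** *For every $n$-variable $f$, the least number of input functions in such a representation is $(2+o(1))n/\log n$. The same is true if we require only $|C_{ff_i}|\le2^{1-n}$ for all $i$.*

This replaces the counts $3n$ and $2n$ of [12] by the asymptotically optimal one. A version with correlations $\mathrm{poly}(n)2^{-n}$ can be deduced from [7, 1] by duality and rounding. Construction 1 produces the exact correlation vector.

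The Persistence Theorem gives a much stronger limit on the method of correlations.

**Construction 2** *There is a constant $c>0$ such that, for $1\le k\le cn$, every $n$-variable boolean function is a threshold function of $O(n/\log(n/k))$ boolean functions with*
$$\hat C_k\le4(en/k)^k\,2^{-n}\le2^{-n/2}.$$

For example, $O(n/\log n)$ inputs suffice even if every function of $n^{0.99}$ of them must have covariance at most $2^{-n+o(n)}$ with the output. The Smoothing Theorem supplies the converse.

**Corollary 3** *If $f$ is a threshold function of $S$ boolean functions and $1\le k\le S$, then*
$$\hat C_k\ge\bigl(1-(\mathbf Ef)^2\bigr)\,\frac{2^{-S/2}}3\left(\frac k{48(S+1)}\right)^{S+1}.$$
*In particular, if $f$ is balanced and $1\le k\le n/2$, every representation with $\hat C_k\le2^{-n/2}$ has $\Omega(n/\log(n/k))$ inputs.*

## 4 Proofs

### 4.1 Blocks and atoms

In building gates we use $0/1$ variables $x_i=(1+y_i)/2$, which does not affect degrees. We repeatedly use the following observation. If $L_1,\dots,L_r$ are integer linear forms and $K$ is a large integer, then on the cube $\sum_iK^iL_i$ has the sign of the last nonzero $L_i$.

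A *block* is a set of $2^m$ coordinates indexed by $u\in\{0,1\}^m$. We regard its contents as a function $x(u)$. For nonempty $T\subseteq\{1,\dots,m\}$, put
$$\ell_T(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,x(1_U),$$
where $1_U$ is the indicator vector of $U$. A *$T$-atom* is the indicator function of a subcube obtained by fixing the bits $u_i$, $i\in T$, with an even number of them set to zero. Two properties follow directly from the definitions.

* **(A1)** If $x(u)$ does not depend on $u_i$ for some $i\in T$, then $\ell_T(x)=0$.
* **(A2)** There are $2^{|T|-1}$ $T$-atoms, and their supports are disjoint. Each has $\ell_T=1$, and has $\ell_{T'}=0$ whenever $T'\not\subseteq T$.

Thus a block can give $\ell_T$ any integer value from $0$ to $2^{|T|-1}$ while keeping $\ell_{T'}=0$ for all $T'\not\subseteq T$. Triangular systems indexed by subsets also underlie the constructions of [7, 1].

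### 4.2 Proof of the Persistence Theorem

We force a sign-representing polynomial to grow along a sequence of points, as in Beigel's argument [2]. Each step uses a random modular sum together with variables that cancel its quotient, an idea taken from Sherstov [14]. The new feature is that the same blocks are reused at every step.

Call a function of several coordinates *$k$-local* if it is a sum of functions that each depend on at most $k$ coordinates.

**Lemma** *Let $k\ge1$, $q\ge8$, $G\ge qk$ and $B\ge4$ be integers, and let $A=\{0,\dots,B-1\}^q$. There are a positive integer $M$ and vectors $z_1,\dots,z_G\in\{0,\dots,M-1\}^q$ with the following property. Put*
$$R(a)=\sum_{j=1}^G(z_j\cdot a_j\bmod M),\qquad a=(a_1,\dots,a_G)\in A^G.$$
*Let $P(a,e)$ be a $k$-local function of the $2G$ coordinates of $(a,e)\in A^G\times\{0,1\}^G$. If $P(a,e)$ has the sign of $R(a)-M\sum_je_j$ whenever that integer is nonzero, then*
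$$\max|P|\ge(B/4)^{(q-4)G}\,|P(0,0)|.$$

**Proof.** *Step 1: choice of $M$ and $z$.* Let $X=|A|^{G-4k}/(16\cdot18^G)$. Since
$$|A|^{G-4k}\ge B^{(q-4)G}\ge B^{4G},$$
we have $X/2\ge B$. By Bertrand's postulate, choose a prime $M$ with $X/2<M<X$. Put $\eta=3^{-G}/2$.

We claim that $z$ can be chosen so that, for each $s\in\{1,-1\}$, each $J\subseteq\{1,\dots,G\}$ with $|J|\le2k$, and each $\alpha\in A^J$,
$$\bigl|M\cdot\Pr[R(a)\equiv s\!\!\pmod M\mid a_J=\alpha]-1\bigr|\le\eta,\tag{2}$$
where $a$ is uniform on $A^G$. By averaging, it suffices to treat $|J|=2k$.

Choose $z$ uniformly, and note that $R(a)\equiv z\cdot a$. Since $M>B$, distinct vectors $a$ remain distinct modulo $M$. For $a\ne0$, the event $z\cdot a\equiv s$ has probability $1/M$. Two such events are independent if the vectors are linearly independent modulo $M$. Otherwise they are disjoint, because $s\not\equiv0$.

There are $D=|A|^{G-2k}$ vectors with $a_J=\alpha$. The number $Y$ of them with $z\cdot a\equiv s$ has mean $D/M$ or $(D-1)/M$, and variance at most its mean. Hence $\mathbf E(Y-D/M)^2\le2D/M$, and (2) fails with probability at most $2M/(\eta^2D)$. Summing over at most $2\cdot2^G|A|^{2k}$ choices of $(s,J,\alpha)$ gives at most $M/X<1$. This proves the claim.

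*Step 2: elimination of $e$.* Normalize so that $\max|P|=1$. For $t\in\{0,\dots,G\}$, let $\bar P(a,t)$ be the average of $P(a,e)$ over $\sum_je_j=t$. The average of a product of $i$ distinct bits is a polynomial of degree $i$ in $t$ [9]. Therefore
$$\bar P(a,t)=\sum_{i=0}^kP_i(a)\,t^i,$$
where $P_i$ is $(k-i)$-local. Use this formula for real $t$, and define
$$Q(a)=\bar P\bigl(a,R(a)/M\bigr).$$
Since $R$ is $1$-local, $Q$ is $k$-local. Also $Q(0)=P(0,0)$.

For $t\in[0,G]$, interpolate $\bar P(a,\cdot)$ at $k+1$ consecutive integers of $[0,G]$ whose span contains $t$. Differentiating Lagrange's formula gives
$$|\partial_t\bar P(a,t)|\le\sum_{i=0}^k\frac{k^k}{i!\,(k-i)!}=\frac{(2k)^k}{k!}\le6^k.$$

If $R(a)\equiv1$, then $t=(R(a)-1)/M$ lies in $\{0,\dots,G\}$, and the sign hypothesis gives $\bar P(a,t)>0$. If $R(a)\equiv-1$, then $t=(R(a)+1)/M$ lies in $\{0,\dots,G\}$, and $\bar P(a,t)<0$. Consequently,
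$$R(a)\equiv s\quad\Longrightarrow\quad s\,Q(a)\ge-6^k/M\qquad(s=\pm1).\tag{3}$$

*Step 3: $Q$ is small everywhere.* Let $\mu$ be the maximum of $|\mathbf E[Q\mid a_I=\alpha]|$ over all $|I|\le k$ and $\alpha\in A^I$. Since $Q$ is $k$-local, inclusion–exclusion gives
$$Q=\sum_{|J|\le k}Q_J,\qquad Q_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbf E[Q\mid a_I].$$
In particular, $\sum_J\|Q_J\|_\infty\le3^G\mu$.

Choose $I,\alpha$ and $s$ with $s\,\mathbf E[Q\mid a_I=\alpha]=-\mu$. For a function $\varphi$ on $A^G$, write
$$\mathbf E'\varphi=M\,\mathbf E[\varphi\cdot\mathbf 1_{R\equiv s}\mid a_I=\alpha].$$
Applying (2) to $I\cup J$ shows that $\mathbf E'Q_J$ differs from $\mathbf E[Q_J\mid a_I=\alpha]$ by at most $\eta\|Q_J\|_\infty$. Summing over $J$,
$$s\,\mathbf E'Q\le-\mu+\eta3^G\mu=-\mu/2.$$
On the other hand, (2) and (3) give $s\,\mathbf E'Q\ge-(1+\eta)6^k/M$. Thus $\mu\le3\cdot6^k/M$, and
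$$|P(0,0)|\le3^G\mu\le\frac{96\cdot6^k\cdot54^G}{|A|^{G-4k}}\le\frac{256^G}{B^{(q-4)G}}\le(4/B)^{(q-4)G}.$$
The last two steps use $G\ge8k$ and $q\ge8$. ∎

**The gate.** We may assume that $\frac12\log\rho>2\log\log\rho+10$, since otherwise the theorem follows from $\gamma_k\le1$. Choose:

* $q=2^\kappa$ with $\log\rho\le q<2\log\rho$;
* $b=2^m$, the largest power of two not exceeding $\rho/(q(q+2))$;
* $G=\lfloor S/(b(q+2))\rfloor$.

Then $q\ge8$ and $G\ge qk$. Form $G$ groups, each consisting of $q+2$ blocks of $b$ variables. Denote the blocks of group $j$ by $x^{j,1},\dots,x^{j,q+2}$. Leftover variables get weight zero and are held fixed.

Let $T_1,\dots,T_r$ be the subsets of $\{1,\dots,m\}$ with at least $\kappa+3$ elements, in order of nondecreasing size. For each such $T$, apply the Lemma with $B=2^{|T|-1}/q\ge4$. With the resulting $M$ and $z$, define
$$L_T(x)=\sum_{j=1}^G\left(\sum_{l=1}^qz_{j,l}\,\ell_T(x^{j,l})-M\ell_T(x^{j,q+1})-M\ell_T(x^{j,q+2})\right).$$
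For large $K$, let
$$h=\operatorname{sgn}\Bigl(\tfrac12+\sum_{i=1}^rK^iL_{T_i}\Bigr).$$

**The growth.** Let $p$ have degree at most $k$ and sign $h$. We construct points $x_{(0)}=0,x_{(1)},\dots,x_{(r)}$ such that $\ell_{T_{i'}}$ vanishes on every block of $x_{(i)}$ for $i'>i$, and
$$|p(x_{(i)})|\ge2^{(q-4)G(|T_i|-\kappa-3)}\,|p(x_{(i-1)})|.\tag{4}$$

Suppose that $x_{(i-1)}$ is given, and let $T=T_i$. In each block, encode the integer $0$ by the contents of that block in $x_{(i-1)}$. Encode each integer $v\in\{1,\dots,2^{|T|-1}\}$ by a fixed sum of $v$ distinct $T$-atoms. In both cases, $\ell_T$ returns the encoded integer, and $\ell_{T_{i'}}=0$ for all $i'>i$.

For $(a,e)\in A^G\times\{0,1\}^G$, let $x(a,e)$ be the point whose $j$-th group encodes the $q+2$ integers
$$a_{j,1},\ \dots,\ a_{j,q},\qquad\lfloor z_j\cdot a_j/M\rfloor,\qquad e_j.$$
All of these are less than $qB=2^{|T|-1}$. Then
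$$x(0,0)=x_{(i-1)},\qquad L_T(x(a,e))=R(a)-M\sum_je_j,$$
and every later form vanishes at $x(a,e)$.

Each variable of $x(a,e)$ depends on at most one of the coordinates $a_j,e_j$. Hence $P(a,e)=p(x(a,e))$ is $k$-local and satisfies the hypothesis of the Lemma. Taking $x_{(i)}$ to be a point $x(a,e)$ that maximizes $|P|$ proves (4).

Multiply the inequalities (4), noting that $p(x_{(0)})\ne0$. Including the sets with fewer than $\kappa+3$ elements only adds negative terms to the exponent, so
$$\log\frac1{\gamma_k(h)}\ge(q-4)G\sum_{T\subseteq\{1,\dots,m\}}(|T|-\kappa-3)=(q-4)Gb\left(\frac m2-\kappa-3\right).$$
Since $G\ge q$, we have $Gb(q+2)\ge(1-1/q)S$, and hence $(q-4)Gb\ge(1-7/q)S$. Also $m>\log\rho-2\kappa-2$ and $\kappa<\log\log\rho+1$. Therefore
$$\log\frac1{\gamma_k(h)}\ge\left(1-\frac7q\right)S\left(\tfrac12\log\rho-2\log\log\rho-6\right)\ge S\left(\tfrac12\log\rho-2\log\log\rho-10\right).\qquad∎$$

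### 4.3 Proof of the Smoothing Theorem

The idea is to average the gate over symmetric integer noise. This preserves its sign, and for suitable noise the average has a low-degree approximation with small *relative* error.

Put $d=S+1$ and adjoin the coordinate $y_0=1$. By the Fact, $h(y)=\operatorname{sgn}(w\cdot y)$ for an integer vector with $\|w\|_1\le d^{1+d/2}$. Thus $\gamma_k(h)\ge d^{-1-d/2}$. If $k<6+2\log d$, then $k/48\le\sqrt d/2$, and this bound already implies the theorem. So assume $k\ge6+2\log d$, and put
$$J=\lfloor k/2\rfloor,\qquad\varepsilon=\frac J{16d}\ge\frac k{48d}.$$

**The noise.** Write $\|u\|$ for the distance from $u$ to the nearest integer. The periodic function $\Lambda(\xi)=\max(0,1-\|\xi\|/\varepsilon)$ has Fourier coefficients $\varepsilon\,(\sin(\pi\varepsilon j)/\pi\varepsilon j)^2$. They are nonnegative, they sum to $\Lambda(0)=1$, and the coefficient at $j=0$ is $\varepsilon$.

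Let $v\in\mathbb Z^d$ have independent coordinates with this distribution, and let $Z=w\cdot v$. Then
$$\psi(\xi):=\mathbf E\,e^{2\pi\mathrm i\xi Z}=\prod_i\Lambda(\xi w_i)\ge0.$$
For integer $t$, define the odd function
$$F(t)=\int_{-1/2}^{1/2}\psi(\xi)\sin(2\pi\xi t)\cot(\pi\xi)\,d\xi.$$
For $t\ge1$, the identity $\sin(2\pi\xi t)\cot(\pi\xi)=\sum_{|j|<t}e^{2\pi\mathrm ij\xi}+\cos(2\pi t\xi)$ gives
$$F(t)=\Pr[|Z|<t]+\tfrac12\Pr[|Z|=t]\in[\varepsilon^d,1].\tag{5}$$
The lower bound is the probability that $v=0$.

**The polynomial.** Let $P$ interpolate $\sin2\pi u$ at the $2J+1$ nodes $j/16$, $|j|\le J$. Its degree is at most $k$. If $|u|\le J/16$, the node nearest to $u$ is within $\|u\|$ of it, and the $i$-th nearest of the other nodes is within $(i+1)/16$. The remainder formula for interpolation yields
$$|P(u)-\sin2\pi u|\le\frac{(2\pi)^{2J+1}}{(2J+1)!}\,\|u\|\,\frac{(2J+1)!}{16^{2J}}\le2^{4-k}\|u\|.\tag{6}$$

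Let $\theta(\xi)\in[-\frac12,\frac12)^d$ be $\xi w$ reduced modulo 1, and set
$$p(y)=\int_{-1/2}^{1/2}\psi(\xi)\,P(\theta(\xi)\cdot y)\cot(\pi\xi)\,d\xi.$$
This is a polynomial of degree at most $k$. Its coefficients are finite because $P(0)=0$ and $\theta(\xi)=\xi w$ near $\xi=0$.

Fix $y$ in the cube, and let $t=|w\cdot y|$. Wherever $\psi(\xi)>0$, we have $|\theta(\xi)\cdot y|\le\varepsilon d=J/16$. Moreover, $\theta(\xi)\cdot y\equiv\xi\,w\cdot y\pmod1$. Hence (6) gives
$$|p(y)-F(w\cdot y)|\le2^{4-k}\int_{-1/2}^{1/2}\psi(\xi)\frac{\|\xi t\|}{\pi|\xi|}\,d\xi.\tag{7}$$

**The error.** We compare the integral in (7) with $F(t)$, using a small-ball estimate in the style of Esseen [4]. For an integer $1\le\tau\le t$, the Fejér kernel
$$\sum_{|j|<\tau}\left(1-\frac{|j|}\tau\right)e^{2\pi\mathrm ij\xi}=\frac{\sin^2\pi\tau\xi}{\tau\sin^2\pi\xi}$$
is nonnegative, and it is at least $4\tau/\pi^2$ for $|\xi|\le1/(2\tau)$. Its integral against $\psi$ is at most $\Pr[|Z|<\tau]\le F(t)$. Therefore
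$$\int_{|\xi|\le1/(2\tau)}\psi(\xi)\,d\xi\le\frac{\pi^2F(t)}{4\tau}.$$
For $0<|\xi|\le\frac12$, we also have
$$\frac{\|\xi t\|}{|\xi|}\le\min\left(t,\frac1{2|\xi|}\right)\le\sum_\tau2\tau\,\mathbf 1_{|\xi|\le1/(2\tau)},$$
where $\tau$ runs over the powers of two in $[1,t]$. There are at most $1+\log t\le d^2$ of these. So the right side of (7) is at most $2^{5-k}d^2F(t)\le F(t)/2$.

By (5), $\varepsilon^d/2\le h(y)p(y)\le3/2$ for all $y$. Thus $\gamma_k(h)\ge\varepsilon^d/3$. ∎

### 4.4 Proofs of Construction 1 and Corollary 2

Divide the $S$ coordinates into blocks whose sizes are the terms of the binary expansion of $S$. A *level* is a block, of size $2^m$ say, together with a set $T\subseteq\{1,\dots,m\}$ having $|T|\ge3$. Order the levels block by block, and within a block by increasing $\sum_{i\in T}2^i$. This order extends inclusion within each block.

Number the levels $1,\dots,r$. The hypothesis forces $S>2^{10}$, so $r\ge3$. Level $\lambda$ has a set $T_\lambda$ of size $t_\lambda$, a form $\ell_\lambda$, and atoms, which we extend by zero outside their block.

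Call $x\in\{0,1\}^S$ *positive* if some $\ell_\lambda(x)$ is nonzero and the last nonzero one is positive. Every $\ell_\lambda$ vanishes on the all-ones vector $\mathbf 1$. So there is a vector $w$ with $w\cdot(2x-\mathbf 1)>0$ for all positive $x$.

It suffices to find a list of $2^n$ positive vectors with
$$\sum_{x\text{ in the list}}(2x-\mathbf 1)=2\delta^*,\tag{8}$$
where $\delta^*$ is a coordinate vector. To see this, match the list with the $2^n$ arguments of $f$, and define $f_i=f\cdot(2x_i-1)$ at the argument matched with $x$. Then $f=\operatorname{sgn}\sum_iw_if_i$. After the inputs are renumbered, (8) gives the required correlations.

**Covering an atom.** For each atom $\delta$ of level $\lambda\ge2$, we construct a $0/1$ vector $\sigma(\delta)\ge\delta$. It is a sum, with disjoint supports, of a vector $\sigma_0$ on which all the forms vanish and of $2^{t_{\lambda-1}-2}$ atoms of level $\lambda-1$.

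If the two levels lie in different blocks, let $\sigma_0$ be the indicator of the block of $\delta$, and choose the atoms arbitrarily.

If they lie in the same block, then $T_\lambda$ and $T_{\lambda-1}$ share an element $i$. Indeed, either they have the same largest element, or they are $\{1,2,j\}$ and $\{1,\dots,j-1\}$ for some $j\ge4$. The bit $u_i$ has a fixed value $\beta$ on the support of $\delta$. Let $\sigma_0$ be the indicator of $\{u_i=\beta\}$ in this block, and take all atoms of level $\lambda-1$ with $u_i\ne\beta$.

In both cases, (A1) shows that all the forms vanish on $\sigma_0$. The vector $\sigma(\delta)$ is positive, with last nonzero form $\ell_{\lambda-1}$. The $0/1$ vector $\mathbf 1-\sigma(\delta)+\delta$ is also positive, with last nonzero form $\ell_\lambda=1$.

**Growing the list.** The set $T_r$ is the full index set of its block, so an atom $\delta^*$ of level $r$ is a coordinate vector. Begin with the two vectors $\sigma(\delta^*)$ and $\mathbf 1-\sigma(\delta^*)+\delta^*$. They satisfy (8).

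Suppose that a member $x$ entered the list in the form $\sigma(\cdot)$, with atoms of level $\lambda\ge2$, and still contains at least two of those atoms. Choose one of them, $\delta$, and replace $x$ by
$$x-\delta,\qquad\sigma(\delta),\qquad\mathbf 1-\sigma(\delta)+\delta.$$
We regard $x-\delta$ as the same member with one atom fewer. All three vectors are positive, and their sum is $x+\mathbf 1$. So this move preserves (8) and lengthens the list by two.

A new member with atoms of level $\lambda\ge2$ permits $2^{t_\lambda-2}-1\ge2^{t_\lambda-3}$ moves. Each creates a new member with atoms of level $\lambda-1$. Since $t_1=3$, we can make at least $2^E$ moves, where
$$E=\sum_{\lambda<r}(t_\lambda-3)\ge\sum_bb\left(\tfrac12\log b-3\right)-\log S$$
and $b$ runs over the block sizes.

Each block is larger than all the smaller ones together. If the sizes are $b_1>b_2>\cdots$, it follows that $\sum_iib_i\le2S$. Gibbs' inequality then gives $\sum_ib_i\log(S/b_i)\le\sum_iib_i\le2S$. Hence
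$$E\ge\tfrac12S\log S-5S\ge n.$$
Stopping after $2^{n-1}-1$ moves completes Construction 1. ∎

For Corollary 2, the upper bound follows from Construction 1. Conversely, suppose that $f$ is a threshold function of $S$ functions with $|C_{ff_i}|\le2^{1-n}$. Perturb the weights slightly so that the Fact applies, and let $w'$ be the resulting integer vector. Then
$$1\le\mathbf E\Bigl|\sum_iw_i'f_i\Bigr|=\sum_iw_i'C_{ff_i}\le S^{1+S/2}\,2^{1-n},$$
so $S\ge(2-o(1))n/\log n$. ∎

### 4.5 Proofs of Construction 2 and Corollary 3

Take $S=\lceil4n/\log(n/k)\rceil$. If $c$ is small enough, then $2k\le S\le n$, and $\rho=S/k$ satisfies
$$2^{10}\log^2\rho/\sqrt\rho\le(k/n)^{1/4}.$$
The Persistence Theorem gives a halfspace $h$ with $\gamma=\gamma_k(h)\le2^{-n}$.

By the minimax theorem, there is a distribution $\nu$ on $\{-1,1\}^S$ with $|\mathbf E_\nu[hp]|\le\gamma$ for every $p$ of degree at most $k$ that is bounded by 1 on the cube. (This use of duality is standard; see [5].) In particular, $|\mathbf E_\nu h|\le\gamma<1$, so we can condition $\nu$ on $h=\pm1$ to get distributions $\nu_\pm$. For every such $p$,
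$$|\mathbf E_{\nu_+}p-\mathbf E_{\nu_-}p|=\bigl|2\mathbf E_\nu[hp]-\mathbf E_\nu h\,(\mathbf E_{\nu_+}p+\mathbf E_{\nu_-}p)\bigr|\le4\gamma.\tag{9}$$

Let $D=\sum_{i\le k}\binom Si\le(en/k)^k$. By Carathéodory's theorem, we can shrink the support of each of $\nu_\pm$ to at most $D$ points without changing its moments of degree at most $k$.

Let $N_\pm$ be the number of arguments at which $f=\pm1$. Assign to these arguments points $y$ in the support of $\nu_\pm$, using each point $N_\pm\nu_\pm(y)$ times, rounded up or down. Let $f_i$ be the $i$-th coordinate of the assigned point. Then $f=h(f_1,\dots,f_S)$, so $f$ is a threshold function of $f_1,\dots,f_S$ and the constant function 1.

A boolean function $g$ of at most $k$ of these inputs is a polynomial of degree at most $k$ in $f_1,\dots,f_S$, bounded by 1. Its sum over $\{f=\pm1\}$ is within $D$ of $N_\pm\mathbf E_{\nu_\pm}g$. Also
$$(1-\mathbf Ef)N_+=(1+\mathbf Ef)N_-\le2^{n-1}.$$
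Hence (9) gives
$$\bigl|\mathbf E[(f-\mathbf Ef)g]\bigr|\le2\gamma+2^{1-n}D\le4(en/k)^k2^{-n}.$$
For small enough $c$, this is at most $2^{-n/2}$. This proves Construction 2. ∎

For Corollary 3, perturb the weights so that they define a halfspace $h$ on the whole cube, with $f=h(f_1,\dots,f_S)$. Let $p$ be a multilinear polynomial attaining $\gamma_k(h)$, and write $p_*=p(f_1,\dots,f_S)$. Since $1-f\,\mathbf Ef\ge0$,
$$\mathbf E[(f-\mathbf Ef)\,p_*]=\mathbf E[(1-f\,\mathbf Ef)\,fp_*]\ge\bigl(1-(\mathbf Ef)^2\bigr)\gamma_k(h).$$
Expanding $p$ in monomials bounds the left side by $2^{S/2}\hat C_k$. The Smoothing Theorem now gives the first assertion.

If $f$ is balanced and $\hat C_k\le2^{-n/2}$, then $S>k$, since otherwise $g=f$ would be allowed in Definition 1. The first assertion then gives $n=O(S\log(2S/k))$. Either $S\ge n$ or $\log(2S/k)\le2\log(n/k)$, and in both cases $S=\Omega(n/\log(n/k))$. ∎

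## 5 Concluding Remarks

For degrees up to a fixed fraction of the number of variables, the worst-case weight of a halfspace is $(S/k)^{\Theta(S)}$. This tradeoff also determines, up to a constant factor, how many inputs a gate needs in order to hide a balanced output from every $k\le cn$ of them. For single inputs, we obtained the leading constant as well.

Three questions remain open. When $S/k\to\infty$, our bounds place the leading constant in Corollary 1 between $\frac12$ and $1$, and we have determined it only for $k=S^{o(1)}$. The multipliers in the Persistence Theorem are random, and an explicit choice would be of interest. Finally, our input functions are defined in terms of $f$ and need not be easier to compute than $f$, so the question of efficient threshold decompositions raised in [12] is not settled here.
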